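\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem,float,algpseudocode,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\newcommand{\G}{\Gamma}
\newcommand{\1}{\mathbf 1}
\newcommand{\cS}{\mathcal S}
\newcommand{\cT}{\mathcal T}
\newcommand{\cut}{\operatorname{cut}}

\title{Exact regional probabilities for Bayesian networks:\\ an $O(2.66^n)$ algorithm and a Max-Cut barrier}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A regional summary of a Bayesian network posterior groups directed acyclic graphs by the adjacencies they contain and omit. Its exact probability is a ratio of weighted sums over graphs. For $n$ variables and weights that factor over parent sets, the best published bound for such sums is $O(2.985^n)$ arithmetic operations, whereas a most probable graph can be found in $O(n^22^n)$. Whether summation can be as cheap as maximization has been left open. We give a deterministic algorithm that computes the normalizing constant, and the probability of any region defined by required and forbidden adjacencies, in $O(2.66^n)$ operations. It uses fast matrix multiplication, and Strassen's algorithm alone gives $O(2.89^n)$. We also prove a reduction in the opposite direction. Suppose that for all positive integer local weights, with unrestricted parent sets, one can decide in time $c^n$ whether a single skeleton meets a rational mass target, where $2\le c\le3$ and polynomial factors are ignored. Then Max-Cut on $m$ vertices has a randomized algorithm with time $\rho^m$, where $\rho(1+\rho)=2c$. Any $c\le2.05$ would beat Williams's Max-Cut algorithm even if matrices could be multiplied in quadratic time. Unless such a Max-Cut algorithm exists, exact averaging over networks is exponentially harder than selecting one. The upper and conditional lower bounds do not meet.
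\end{abstract}

\section{Introduction}

Data rarely single out one Bayesian network. Many graphs with the same adjacencies can share the posterior mass, and a list of them hides what they have in common. Li, Nguyen and Lu \cite{li} therefore report \emph{regions}, such as the set of all acyclic orientations of one skeleton. Given a family $\mathcal A$ of unions of regions and a representation complexity $C$, they pose the problem
\[
 C^*_\epsilon=\min_{A\in\mathcal A}C(A)
 \quad\text{subject to}\quad \Pi(A\mid D)\ge1-\epsilon.
 \tag{P}\label{eq:P}
\]
They show that intervals for regional masses can certify an optimum with a positive margin, and that intervals of any positive width can fail when the margin is zero. Their network application sums over all graphs, using a recursion with order $4^n$ terms on $n=11$ variables. We ask what such exact information costs.

The question is one about exact Bayesian model averaging. A most probable network can be found in $O(n^22^n)$ operations, which is nearly linear in the number of local weights \cite{silander}. The method visits a graph once for each of its topological orders. This is harmless in a maximum but changes a sum. Inclusion--exclusion removes the repetition, at the price of one term for each of the $3^n$ pairs of nested vertex sets \cite{tian}. Koivisto and R\"oysk\"o \cite{kr} reduced the cost to $O(2.985^n)$. They conjectured that a refinement of their algorithm runs in $O(2.930^n)$, and left open whether nearly linear time is possible.

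The difficulty is that the terms share no factors from one smaller set $S$ to another. Our algorithm groups the pairs $S\subseteq T$ by a set $M$ lying between them. Once $M$ is fixed, $S$ and $T$ vary independently, and the terms of the group form a dense matrix product. The groups must overlap to be this large. We remove the overlap separately within small blocks of vertices, which preserves the product form. Our lower bound runs inclusion--exclusion backwards, choosing local weights for which almost everything cancels except a sum over nested pairs that encodes cuts of a graph.

The results are as follows.
\begin{enumerate}
\item \emph{Exact regional probabilities.} For weights that factor over parent sets, the probability of any region defined by required and forbidden adjacencies can be computed in $O(2.66^n)$ arithmetic operations and $2^{n+o(n)}$ space. Parent sets are unrestricted (Theorems~\ref{thm:transform} and \ref{thm:regions}).
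\item \emph{A barrier to nearly linear time.} An algorithm with base $c\in[2,3]$ that decides whether $C^*_\epsilon=1$, for arbitrary positive integer local weights, gives a randomized Max-Cut algorithm with base $(\sqrt{1+8c}-1)/2$. Nearly linear time would solve Max-Cut in $O(1.562^m)$ (Theorem~\ref{thm:barrier}).
\item \emph{An equivalence.} For arithmetic circuits, summing over acyclic graphs and computing the multi-subset transform of \cite{kr} have the same exponential complexity (Proposition~\ref{prop:equiv}).
\end{enumerate}

\subsection{Related work}

The closest work is that of Koivisto and R\"oysk\"o \cite{kr}. They isolate the multi-subset transform inside the recurrence of Tian and He \cite{tian}, itself a weighted form of Robinson's count of acyclic graphs \cite{robinson}. They also introduce the step of splitting a product over vertices into two factors to obtain a matrix product, and they use covering designs to group the smaller sets. We keep their reduction and their splitting step. What changes is that we cover the nested pairs themselves, so each smaller set takes part in many matrix products. Table~\ref{tab:compare} compares the bounds. We do not analyze the particular algorithm in their conjecture.

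\begin{table}[H]
\centering
\caption{Exact weighted sums over acyclic graphs on $n$ vertices. Entries give the base of the exponential running time.}
\label{tab:compare}
\begin{tabular}{lll}
\toprule
Method & Base & Matrix multiplication\\
\midrule
Layer recursion, as used in \cite{li} & $4$ & none\\
Inclusion--exclusion \cite{tian} & $3$ & none\\
Koivisto and R\"oysk\"o \cite{kr} & $2.985$ & fast rectangular\\
Conjectured in \cite{kr} & $2.930$ & fast rectangular\\
Theorem~\ref{thm:regions} & $2.89$ & Strassen's algorithm\\
Theorem~\ref{thm:regions} & $2.66$ & square, exponent $2.372$\\
\bottomrule
\end{tabular}
\end{table}

Other exact methods have different targets. Koivisto and Sood \cite{sood} sum in nearly linear time under a prior that weights each graph by its topological orders. Perfect samplers \cite{talvitie,hk24} draw from the posterior without returning its exact probabilities, and the sampler of \cite{hk24} takes expected time $O(2.829^n)$. Exact summation is \#P-hard \cite{hk23}, which does not distinguish the base $2$ from the base $3$.

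Several ingredients come from elsewhere. Covering pairs by separating sets is standard in work on representative families and disjointness \cite{fomin,nederlof}, and we use the greedy covering argument \cite{lovasz}. The encoding in our lower bound stores one message in a set and a second in a superset, as in the write-once memories of Rivest and Shamir \cite{rivest}. Its benchmark is Williams's algorithm for Max-Cut \cite{williams}.

\subsection{Organization of the paper}

Section~\ref{sec:target} reduces regional probabilities to sums over nested pairs and explains how to group them. Section~\ref{sec:algorithm} gives the algorithm and its guarantees, Section~\ref{sec:barrier} the barrier, and Section~\ref{sec:discussion} the remaining questions. Proofs are in Appendix~\ref{app:proofs}, and numerical constants are verified in Appendix~\ref{app:numerics}.

\section{Regional constants as sums over nested pairs}
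\label{sec:target}

\subsection{Posterior target and skeleton regions}

Let $V=\{1,\dots,n\}$ and let $\G$ be the set of directed acyclic graphs (DAGs) on $V$. Write $\gamma_i$ for the parent set of $i$ in $\gamma\in\G$. The input is a table of \emph{local weights} $w_i(P)$, $P\subseteq V\setminus\{i\}$, and
\[
 s(\gamma)=\prod_{i\in V}w_i(\gamma_i),\qquad
 Z(R)=\sum_{\gamma\in R}s(\gamma),\qquad
 \Pi(R\mid D)=\frac{Z(R)}{Z(\G)}.
\]
The \emph{regional constant} $Z(R)$ makes sense for weights in any commutative ring. Statements about probabilities assume nonnegative weights and $Z(\G)>0$.

The skeleton of a DAG is its underlying undirected graph. For disjoint sets $E^+,E^-$ of vertex pairs, the \emph{region} $R(E^+,E^-)$ consists of the DAGs whose skeleton contains $E^+$ and avoids $E^-$. Deciding the pairs one at a time gives the partition tree of \cite{li}. Its root is $\G$, its leaves are complete skeletons, and $\mathcal A$ consists of unions of leaves. Complexity is additive over leaves. Unless stated otherwise, a leaf has complexity one plus its number of edges, as in \cite{li}.

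\subsection{The multi-subset transform}

For $i\notin S$, put $f_i(S)=\sum_{P\subseteq S}w_i(P)$. Let $Z_T$ be the total weight of DAGs on $T\subseteq V$, so that $Z_\varnothing=1$ and $Z_V=Z(\G)$. The DAGs on $T$ in which every vertex of $T\setminus S$ is a sink have total weight $Z_S\prod_{i\in T\setminus S}f_i(S)$. Every DAG on a nonempty set has a sink, so inclusion--exclusion gives the recurrence of \cite{tian},
\[
 Z_T=\sum_{S\subsetneq T}(-1)^{|T\setminus S|+1}Z_S\prod_{i\in T\setminus S}f_i(S),
 \qquad T\ne\varnothing.
 \tag{1}\label{eq:rec}
\]
It holds over every commutative ring. For arbitrary tables $F$ and $f_i$, the \emph{multi-subset transform} is the table
\[
 g(T)=\sum_{S\subseteq T}F(S)\prod_{i\in T\setminus S}f_i(S),\qquad T\subseteq V.
 \tag{2}\label{eq:transform}
\]
The definition in \cite{kr} takes the product over all $i\in T$. It is the case of \eqref{eq:transform} in which $F(S)$ collects the factors with $i\in S$.

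\begin{example}[Eight terms in one matrix product]
Take $V=\{1,2,3\}$ and $M=\{1\}$. There are eight pairs $S\subseteq M\subseteq T$. Put $a(\varnothing)=F(\varnothing)f_1(\varnothing)$ and $a(M)=F(M)$. If $t_2,t_3\in\{0,1\}$ indicate whether $2$ and $3$ lie in $T$, these pairs contribute
\[
 \sum_{S\subseteq M}\bigl[a(S)f_2(S)^{t_2}\bigr]\,\bigl[f_3(S)^{t_3}\bigr]
\]
to $g(T)$. This is entry $(t_2,t_3)$ of a product of two $2\times2$ matrices.
\end{example}

\subsection{Why grouping pairs helps}

A \emph{tile of size $x$} on a finite set is a product $\cS\times\cT$ of two families of subsets such that $|\cS|\le x$, $|\cT|\le x^2$, and $S\subseteq T$ for all $S\in\cS$, $T\in\cT$. The example is a tile of size two. A tile holds up to $x^3$ terms and has the shape of an $x\times x$ matrix product, so we charge it $x^\omega$, where $\omega$ is an exponent for matrix multiplication. For $2<\omega\le3$, define
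\[
 \nu_\theta(\lambda)=(1+\lambda^{1/\theta})^\theta,\qquad
 c(\omega)=\max_{(\omega-1)/2\le\theta\le1}\ \min_{0\le\lambda\le1}
 \bigl\{\nu_\theta(\lambda)+\nu_{\omega-2\theta}(1-\lambda)\bigr\}.
 \tag{3}\label{eq:c}
\]

\begin{proposition}[Tiling advantage]
\label{prop:tiles}
Suppose (i) $k\ge2$; and (ii) $2<\omega\le3$. In time $2^{O(k)}$ one can construct a list of tiles on a $k$-element set with the following properties.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Every pair $S\subseteq T$ lies in a listed tile, and every size is a positive integer $x$ with $x^2\le2^k$.
\item The sizes satisfy $\sum x^\omega\le k^{O(1)}c(\omega)^k$.
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app:tiles}. Taking $\lambda=1/2$ shows that $c(\omega)<3$ whenever $\omega<3$. Appendix~\ref{app:numerics} verifies
\[
 c(2.372)<2.658,\qquad c(2.808)<2.889.
 \tag{4}\label{eq:values}
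\]

\section{Exact regional summation}
\label{sec:algorithm}

\subsection{Removing the overlap}

An exact sum must count each pair once, but the tiles overlap. Deleting repeated pairs from a tile would in general destroy its matrix-product form. We avoid this by tiling small blocks and deciding ownership inside each block.

Let $n\ge2$, $k=\lceil\sqrt n\rceil$ and $q=\lceil n/k\rceil$. Add fewer than $k$ dummy elements, extend the input tables by zero, and split the ground set into blocks $V_1,\dots,V_q$ of size $k$. Apply Proposition~\ref{prop:tiles} in each block. The \emph{owner} of a nested pair in a block is the first listed tile containing it.

Now choose one tile $\cS_j\times\cT_j$, of size $x_j$, in each block. Identify a set $S$ with its tuple of parts $S_j=S\cap V_j$. For $S\in\prod_j\cS_j$ and $T_j\in\cT_j$, put
\[
 \varphi_j(S,T_j)=\1\{\text{the chosen tile owns }(S_j,T_j)\}
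 \prod_{i\in T_j\setminus S_j}f_i(S).
\]
This factor depends on all of $S$ but on only one block of $T$. Hence for any $0\le J\le q$ we can form the matrices
\[
 U\bigl[(T_j)_{j\le J},S\bigr]=F(S)\prod_{j\le J}\varphi_j(S,T_j),\qquad
 W\bigl[S,(T_j)_{j>J}\bigr]=\prod_{j>J}\varphi_j(S,T_j).
 \tag{5}\label{eq:matrices}
\]
The entry of $UW$ indexed by $T$ sums exactly those terms of $g(T)$ that the chosen tiles own in every block.

\subsection{The algorithm}

Algorithm~\ref{alg:main} evaluates one such product for each choice of tiles. It selects $J$ to make the matrices nearly square.

\begin{algorithm}[H]
\caption{Multi-subset transform by blockwise tiling}
\label{alg:main}
\begin{algorithmic}[1]
\Statex \textbf{Input:} Tables $F$ and $f_i$. \quad\textbf{Output:} The table $g$ in \eqref{eq:transform}.
\State Construct the tiles and the table of owners in each block; set $g\gets0$.
\For{each choice of one tile per block, with sizes $x_1,\dots,x_q$}
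 \State $X\gets x_1\cdots x_q$
 \State $J\gets$ the largest index in $\{0,\dots,q\}$ with $\prod_{j\le J}x_j^2\le X$
 \State Form $U$ and $W$ from \eqref{eq:matrices} and compute $UW$ by fast matrix multiplication.
 \State Add each entry of $UW$ to the corresponding value $g(T)$.
\EndFor
\State \Return $g$ on the subsets of $V$
\end{algorithmic}
\end{algorithm}

A regional constant takes polynomially many calls. Recurrence \eqref{eq:rec} is solved one cardinality at a time. Forbidden adjacencies are imposed by setting local weights to zero. A required adjacency concerns two parent sets, so we mark it with a variable and extract a coefficient. Appendix~\ref{app:regions} gives the details.

\subsection{Guarantees and scope}

Call $\omega\in(2,3]$ \emph{feasible} over a field if a fixed bilinear algorithm, applied recursively, multiplies $X\times X$ matrices in $O(X^\omega)$ operations and $O(X^2)$ space. Over every field, $2.808$ is feasible by Strassen's algorithm \cite{strassen}, and $2.372$ is feasible by \cite{vxxz}.

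\begin{theorem}[Cost of the transform]
\label{thm:transform}
Assume (i) the tables $F$ and $f_i$ take values in a field; and (ii) $\omega$ is feasible over that field. Then Algorithm~\ref{alg:main} computes \eqref{eq:transform} in $c(\omega)^n2^{O(\sqrt n\log n)}$ operations, storing $2^{n+O(\sqrt n)}$ field elements. The operation count is $O(2.66^n)$ with $\omega=2.372$, and $O(2.89^n)$ with Strassen's algorithm.
\end{theorem}

\begin{theorem}[Exact regional probabilities]
\label{thm:regions}
Assume (i) the weight $s$ is a product of tabulated local weights; and (ii) $R=R(E^+,E^-)$. Then the following can be done deterministically.
\begin{enumerate}[label=(\alph*),leftmargin=*,itemsep=2pt]
\item Over a field of characteristic zero, $Z(R)$ is computed within the operation and space bounds of Theorem~\ref{thm:transform}.
\item For nonnegative integer weights of at most $L$ bits with $Z(\G)>0$, the rational number $\Pi(R\mid D)$ is computed in $2.66^nL^{O(1)}$ bit operations, up to a constant factor.
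\item For such weights, unit leaf complexities, and an $L$-bit rational $\epsilon\in[0,1)$, Problem~\eqref{eq:P} is solved within $O(1/\mu)$ times the bound in (b). Here $\mu$ is the probability of the last skeleton in the shortest posterior-ranked list that meets the target.
\end{enumerate}
\end{theorem}

Part (c) needs no margin between the retained mass and the target. All three parts concern exact arithmetic and asymptotic cost. The algorithm subtracts, and we make no claim about its floating-point stability or its speed at small $n$.

\section{The cost of an exact certificate}
\label{sec:barrier}

\subsection{A reduction from Max-Cut}

With complexity one plus the number of edges, $C^*_\epsilon=1$ holds exactly when the empty skeleton meets the mass target. This is the simplest instance of an exact mass certificate, and it already carries the lower bound.

\begin{theorem}[Max-Cut barrier]
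\label{thm:barrier}
Assume (i) $2\le c\le3$; and (ii) some deterministic or bounded-error algorithm decides whether $C^*_\epsilon=1$ in time $c^n(nL)^{O(1)}$, for all tables of positive integer local weights of at most $L$ bits and all $L$-bit rationals $\epsilon\in[0,1)$. Then the size of a maximum cut of a graph on $m$ vertices can be computed with probability at least $2/3$ in time
\[
 \rho^m m^{O(1)},\qquad \rho=\frac{\sqrt{1+8c}-1}{2}.
\]
\end{theorem}

Appendix~\ref{app:barrier} gives the proof. An algorithm with base $c$ for $Z(\G)$ or for the transform, over the integers, satisfies (ii). The theorem therefore applies to both problems.

Williams's algorithm solves Max-Cut in time $2^{\omega m/3}m^{O(1)}$ \cite{williams}, and we know of no smaller base for general graphs. Theorem~\ref{thm:barrier} would improve on it whenever
\[
 c<\tfrac12\,2^{\omega/3}\bigl(1+2^{\omega/3}\bigr).
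 \tag{6}\label{eq:threshold}
\]
The right side exceeds $2.36$ at $\omega=2.372$, and it exceeds $2.05$ for every $\omega\ge2$. Nearly linear time, $c=2$, gives $\rho<1.562$, whereas Williams's base cannot fall below $2^{2/3}>1.587$. At the other end, $c=3$ gives $\rho=2$. Every improvement on the base $3$ thus yields a Max-Cut algorithm exponentially faster than enumeration, which helps to explain why matrix multiplication appears both in \cite{kr} and here.

\subsection{Equivalence with the transform}

Recurrence \eqref{eq:rec} reduces summation over DAGs to the transform. The identity behind Theorem~\ref{thm:barrier} gives a converse.

\begin{proposition}[Equivalence]
\label{prop:equiv}
Suppose that over some field the polynomial $Z(\G)$ in the local weights on $n+2$ vertices has an arithmetic circuit of size $K$. Then the transform \eqref{eq:transform} on $n$ elements has an arithmetic circuit of size $O(n^2K+n^42^n)$.
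\end{proposition}

An algebraic algorithm for general local weights therefore cannot obtain a better base by avoiding inclusion--exclusion.

\section{Discussion}
\label{sec:discussion}

Exact probabilities of skeleton regions can be computed with base $2.66$. They cannot be computed with base $2.05$ unless Max-Cut can be solved faster than Williams's method allows with any matrix multiplication algorithm. Under that hypothesis, the question about nearly linear time in \cite{kr} has a negative answer, and exact certification of a regional summary is exponentially more expensive than finding a most probable network.

We have not determined the optimal base. At $\omega=2.372$, the threshold \eqref{eq:threshold} and the algorithm leave the range from $2.36$ to $2.66$. The lower bound also uses arbitrary local weights, large parent sets, and tolerances with polynomially many bits. It says nothing about bounded in-degree, about particular scores such as BDeu, or about approximate masses. Those restrictions may admit faster algorithms.

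\appendix

\section{Proofs of the main results}
\label{app:proofs}

Appendices~\ref{app:tiles}--\ref{app:regions} prove the upper bounds. Appendix~\ref{app:identity} proves a cancellation identity, from which Appendices~\ref{app:barrier} and \ref{app:equiv} derive the barrier and the equivalence.

\subsection{Tiling advantage}
\label{app:tiles}

Here $\log$ has base two and $0\log0=0$. For $u_1,\dots,u_j\ge0$ with sum $u$, write
\[
 H(u_1,\dots,u_j)=u\log u-\sum_iu_i\log u_i.
\]
This function is concave and nondecreasing in each argument. For integer arguments, the multinomial coefficient is at most $2^H$, and $\binom{u+v}{v}\ge2^{H(u,v)}/(u+v+1)$. We also use Gibbs' inequality,
\[
 H(u_1,u_2)+u_1\log t_1+u_2\log t_2\le(u_1+u_2)\log(t_1+t_2).
 \tag{A.1}\label{eq:gibbs}
\]

\begin{proof}[Proof of Proposition~\ref{prop:tiles}]
The \emph{type} of a pair $S\subseteq T$ is $(a,d,b)=(k-|T|,\,|T\setminus S|,\,|S|)$. There are at most $(k+1)^2$ types, and we treat them separately. Fix one, and let $N=k!/(a!\,d!\,b!)$ be its number of pairs.

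\emph{Covering.} Given nonnegative integers $d_1+d_2=d$, a set $M$ of size $b+d_2$ has
\[
 p_1=\binom{a+d_1}{d_1}\ \text{supersets of size }k-a,\qquad
 p_2=\binom{b+d_2}{d_2}\ \text{subsets of size }b.
\]
Choose $d_1,d_2$ to maximize $x=\min\{\lfloor\sqrt{p_1}\rfloor,p_2\}$. Then $x\ge1$ and $x^2\le2^k$.

Say that $M$ covers the $p_1p_2$ pairs of this type with $S\subseteq M\subseteq T$. Permutations act transitively on the pairs of a type, so a uniform $M$ covers each pair with probability $\pi=p_1p_2/N$. Some $M$ therefore covers at least a fraction $\pi$ of any given collection of pairs. Choosing greedily leaves at most $Ne^{-\pi t}$ pairs after $t$ steps. Since $N\le3^k$, at most $3k/\pi$ sets $M$ cover the type.

For each chosen $M$, divide its $p_2$ subsets into groups of at most $x$ and its $p_1$ supersets into groups of at most $x^2$. This gives $\lceil p_2/x\rceil\lceil p_1/x^2\rceil\le4p_1p_2/x^3$ tiles of size $x$. The construction takes time $2^{O(k)}$ and proves (a). The type contributes at most
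\[
 12kNx^{\omega-3}
 \tag{A.2}\label{eq:typecost}
\]
to the sum in (b).

\emph{Size of the tiles.} Let
\[
 h=\max_{0\le\lambda\le1}\min\bigl\{\tfrac12H(a,\lambda d),\ H(b,(1-\lambda)d)\bigr\}.
\]
For $u\le k$, the function $H(u,\cdot)$ is concave, nondecreasing, and zero at zero. Changing its argument by at most one changes its value by at most $H(u,1)=O(\log k)$. Rounding a maximizing $\lambda d$ to an integer and using the binomial lower bound gives $x\ge2^h/k^{O(1)}$. By \eqref{eq:typecost}, it remains to show that
\[
 H(a,d,b)-(3-\omega)h\le k\log c(\omega).
 \tag{A.3}\label{eq:goal}
\]

\emph{The entropy bound.} The function
\[
 (\lambda,\beta)\longmapsto\tfrac12(1-\beta)H(a,\lambda d)+\beta H(b,(1-\lambda)d)
\]
on $[0,1]^2$ is continuous, concave in $\lambda$, and affine in $\beta$. Its maximum over $\lambda$ of the minimum over $\beta$ is $h$. The minimax theorem \cite{sion} allows the two operations to be exchanged, so for some $\beta$ the function is at most $h$ for every $\lambda$. Put
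\[
 \theta=1-\tfrac12(3-\omega)(1-\beta),\qquad\psi=1-(3-\omega)\beta.
\]
Then $(\omega-1)/2\le\theta\le1$ and $\psi=\omega-2\theta>0$. For every $\lambda\in[0,1]$, writing $z_1=\lambda d$ and $z_2=(1-\lambda)d$, we have
\[
 (3-\omega)h\ge(1-\theta)H(a,z_1)+(1-\psi)H(b,z_2).
\]
Expanding the definition of $H$ gives
\[
 H(a,d,b)=H(a+z_1,b+z_2)+H(a,z_1)+H(b,z_2)+z_1\log\lambda+z_2\log(1-\lambda).
\]
The left side of \eqref{eq:goal} is therefore at most
\[
 H(a+z_1,b+z_2)+\bigl[\theta H(a,z_1)+z_1\log\lambda\bigr]
 +\bigl[\psi H(b,z_2)+z_2\log(1-\lambda)\bigr].
\]
By \eqref{eq:gibbs} with $(t_1,t_2)=(1,\lambda^{1/\theta})$, the first bracket is at most $(a+z_1)\log\nu_\theta(\lambda)$. Likewise, the second is at most $(b+z_2)\log\nu_\psi(1-\lambda)$. One more application of \eqref{eq:gibbs} bounds the whole expression by
\[
 k\log\{\nu_\theta(\lambda)+\nu_\psi(1-\lambda)\}.
\]
Minimizing over $\lambda$ proves \eqref{eq:goal}.
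\end{proof}

\subsection{Cost of the transform}
\label{app:transform}

\begin{proof}[Proof of Theorem~\ref{thm:transform}]
Fix $S\subseteq T$. Each pair $(S_j,T_j)$ has exactly one owner. Exactly one choice of tiles therefore contains $(S,T)$ with all ownership indicators equal to one. For that choice, \eqref{eq:matrices} contributes $F(S)\prod_{i\in T\setminus S}f_i(S)$ to $g(T)$, and for the others the pair contributes nothing. Tiles contain only nested pairs, so the output is \eqref{eq:transform}. Dummy elements do not affect $g(T)$ for $T\subseteq V$.

Consider one choice of tiles. There are at most $X$ sets $S$, and $U$ has at most $X$ rows by the choice of $J$. If $J=q$, then $W$ has at most one column. Otherwise $\prod_{j\le J+1}x_j^2>X$, and the number of columns of $W$ is at most
\[
 \prod_{j>J}x_j^2=\frac{X^2}{\prod_{j\le J}x_j^2}<Xx_{J+1}^2\le2^kX.
\]
Thus $UW$ is obtained from at most $2^k$ products of $X\times X$ matrices. Forming an entry of $U$ or $W$ takes $n^{O(1)}$ operations. The iteration costs $n^{O(1)}2^kX^\omega$, including the additions to $g$.

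The sum of $X^\omega=\prod_jx_j^\omega$ over all choices factors over blocks. By Proposition~\ref{prop:tiles} and $kq<n+k$, the total cost is at most
\[
 n^{O(1)}2^k\bigl(k^{O(1)}c(\omega)^k\bigr)^q=c(\omega)^n2^{O(\sqrt n\log n)}.
\]
Initialization is within this bound because $c(\omega)\ge2$. Only one iteration is held in memory, and $X^2\le2^{kq}$, which gives the space bound. The numerical bounds follow from \eqref{eq:values}.
\end{proof}

\subsection{Exact regional probabilities}
\label{app:regions}

\begin{proof}[Proof of Theorem~\ref{thm:regions}]
First take $R=\G$. The tables $f_i$ are obtained from $w_i$ in $O(n^22^n)$ additions by summing over one coordinate at a time. Suppose $Z_S$ is known for $|S|<\ell$. Apply the transform to the factors $-f_i$, with $F(S)=Z_S$ for $|S|<\ell$ and $F(S)=0$ otherwise. By \eqref{eq:rec}, $Z_T=-g(T)$ for all $|T|=\ell$. Hence $n$ transforms give $Z(\G)$.

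For a general region, replace $w_i(P)$ by
\[
 w_i(P)\,\1\bigl\{\{i,j\}\notin E^-\text{ for all }j\in P\bigr\}\,
 t^{|\{j\in P:\{i,j\}\in E^+\}|}.
\]
A DAG contains at most one of the two arcs on any pair. The modified total weight is therefore a polynomial in $t$ of degree at most $|E^+|$, and its coefficient of $t^{|E^+|}$ is $Z(R)$. Evaluation at $t=0,1,\dots,|E^+|$ and interpolation prove (a).

For (b), work over $\mathbb Q$. Every $f_i(S)$ and $Z_S$ in these evaluations is an integer of $(nL)^{O(1)}$ bits, and so is every entry of $U$ and $W$. A fixed bilinear algorithm with rational coefficients is applied to recursion depth $O(n)$, so its intermediate numbers also have $(nL)^{O(1)}$ bits. The slack in \eqref{eq:values} absorbs all factors polynomial in $n$.

For (c), maintain a frontier of the partition tree and repeatedly remove a node of largest probability. Output it if it is a leaf, and otherwise insert its two children. Leaves appear in nonincreasing order of probability, so the first output list that reaches $1-\epsilon$ has minimum cardinality. Every removed node has probability at least $\mu$. The nodes at one depth are disjoint, so at most $1/\mu$ are removed at each depth. The search thus needs $O(n^2/\mu)$ regional constants, and the factor $n^2$ is again absorbed.
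\end{proof}

\subsection{A cancellation identity}
\label{app:identity}

\begin{lemma}[Isolating two levels]
\label{lem:lev}
Let $0<\ell<r<n$. Suppose values $f_i(S)$, $i\notin S$, in a commutative ring are given for $|S|\in\{\ell,r\}$. Set $f_i(\varnothing)=1$, set $f_i(S)=0$ for all other cardinalities, and define
\[
 w_i(P)=\sum_{S\subseteq P}(-1)^{|P\setminus S|}f_i(S).
\]
Then the sum
\[
 \Phi=\sum_{\substack{S\subseteq T\\|S|=\ell,\ |T|=r}}\ \prod_{i\in T\setminus S}f_i(S)\prod_{i\notin T}f_i(T)
\]
satisfies
\[
 \Phi=(-1)^{n+1}Z(\G)-1+\sum_{|S|\in\{\ell,r\}}\ \prod_{i\notin S}f_i(S).
 \tag{A.4}\label{eq:identity}
\]
The local weights and the last sum can be computed in $O(n^22^n)$ operations.
\end{lemma}

\begin{proof}
M\"obius inversion gives $\sum_{P\subseteq S}w_i(P)=f_i(S)$, so \eqref{eq:rec} holds with these $f_i$. Iterating it yields
\[
 Z(\G)=\sum_{j\ge1}(-1)^{n+j}
 \sum_{\varnothing=S_0\subsetneq S_1\subsetneq\dots\subsetneq S_j=V}\
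 \prod_{e=1}^{j}\ \prod_{i\in S_e\setminus S_{e-1}}f_i(S_{e-1}).
\]
A chain contributes zero unless all its intermediate sets have size $\ell$ or $r$. The inner sum equals one for $j=1$, the last sum in \eqref{eq:identity} for $j=2$, and $\Phi$ for $j=3$. This proves the identity. M\"obius inversion can be carried out one coordinate at a time, which gives the operation count.
\end{proof}

\subsection{The Max-Cut barrier}
\label{app:barrier}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
We make $2^{O(m)}$ calls to the assumed algorithm. If it is randomized, repeating each call polynomially many times makes all answers correct with probability at least $0.99$.

\emph{Step 1: from a certificate to a signed sum.} Let $s_0$ be the weight of the empty DAG under positive integer weights. For an integer $t\ge s_0$, take $1-\epsilon=s_0/t$. Then $C^*_\epsilon=1$ exactly when $Z(\G)\le t$, so binary search finds $Z(\G)$ with polynomially many calls.

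For arbitrary integer weights, let $K=1+2\prod_i\sum_P|w_i(P)|$, so that $|Z(\G)|<K/2$. Replace each weight by its residue modulo $K$ in $\{1,\dots,K\}$. The new total is congruent to $Z(\G)$ and determines it. By Lemma~\ref{lem:lev} and $c\ge2$, we can compute $\Phi$ for any $L$-bit integer tables in time $c^n(nL)^{O(1)}$.

\emph{Step 2: encoding cuts as nested pairs.} Note that $\rho(1+\rho)=2c$. Put
\[
 \tau=\frac{\rho}{1+\rho},\qquad n=\Bigl\lceil\frac m{1+\tau}\Bigr\rceil,\qquad
 r=m-n,\qquad\ell=\lfloor r/2\rfloor,\qquad d=r-\ell.
\]
Then $r=\tau n+O(1)$, and $0<\ell<r<n$ for large $m$. Split the vertices of the input graph into a set $V'$ of size $r$ and a set $V$ of size $n$. A cut is a pair $(x,y)\in\{0,1\}^{V'}\times\{0,1\}^V$, and $\cut(x,y)$ counts its crossing edges.

Choose a uniform shift $\sigma\in\{0,1\}^V$. For each $S\subseteq V$ of size $\ell$, independently choose a uniform label $x(S)\in\{0,1\}^{V'}$. Write $y(T)=\1_T\oplus\sigma$. A pair $S\subseteq T$ with $|S|=\ell$ and $|T|=r$ \emph{represents} the cut $(x(S),y(T))$.

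Let $\beta(T)$ count the crossing edges with both ends in $V$. Once $x(S)$ is fixed, every other edge depends on at most one coordinate of $y(T)$. The number of these edges that cross is therefore affine in $\1_T$, and for $T\supseteq S$ we can write
\[
 \cut(x(S),y(T))=\alpha(S)+\sum_{i\in T\setminus S}\eta_i(S)+\beta(T).
 \tag{A.5}\label{eq:cut}
\]
Here $\alpha(S)\ge0$ counts the edges meeting $V'$ that cross $(x(S),y(S))$. The integer $\eta_i(S)\in[-m,m]$ is the change in that count when coordinate $i$ of $y(S)$ is flipped.

\emph{Step 3: finding the largest represented cut.} Let $Q=4^n$. For $|S|=\ell$, set
\[
 f_i(S)=Q^{\alpha(S)+d(\eta_i(S)+m)}.
\]
For $|T|=r$, set $f_i(T)=Q^{d\beta(T)}$ when $i$ is the least element of $V\setminus T$, and $f_i(T)=1$ otherwise. These integers have $m^{O(1)}$ bits. Since $|T\setminus S|=d$, equation \eqref{eq:cut} gives
\[
 \Phi=\sum_{\substack{S\subseteq T\\|S|=\ell,\ |T|=r}}Q^{d\,\cut(x(S),y(T))+d^2m}.
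\]
There are fewer than $Q$ terms, so $\lfloor\log_Q\Phi\rfloor$ is the largest exponent. One trial thus finds the size of the largest represented cut in time $c^nm^{O(1)}$.

\emph{Step 4: the number of trials.} Fix a maximum cut $(x^*,y^*)$. The set $T^*$ with $y(T^*)=y^*$ is uniform, and it has size $r$ with probability $\binom nr2^{-n}$. In that event it has $\binom r\ell\ge2^r/(r+1)$ subsets of size $\ell$. Each receives the label $x^*$ independently with probability $2^{-r}$. At least one does so with probability at least
\[
 1-e^{-1/(r+1)}\ge\frac1{2(r+1)}.
\]
Because $r=\tau n+O(1)$,
\[
 \binom nr\ge\frac{\{\tau^{-\tau}(1-\tau)^{-(1-\tau)}\}^n}{m^{O(1)}}
 =\frac{\{(1+\rho)\rho^{-\tau}\}^n}{m^{O(1)}}.
\]
Hence $\{2\rho^\tau/(1+\rho)\}^nm^{O(1)}$ independent trials represent $(x^*,y^*)$ at least once with probability at least $0.99$. Return the largest value found, which is always the size of a cut. The total time, up to a polynomial factor, is
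\[
 \Bigl(\frac{2c\rho^\tau}{1+\rho}\Bigr)^n=\rho^{(1+\tau)n}=O(\rho^m).\qedhere
\]
\end{proof}

\subsection{Equivalence with the transform}
\label{app:equiv}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
We use the theorem of Baur and Strassen \cite{baur}: if a polynomial has a circuit of size $K$, then all its first partial derivatives together have a circuit of size $O(K)$.

Add two elements $u,v$ to $V$ and fix $1\le\ell\le t\le n$. Apply Lemma~\ref{lem:lev} on $V\cup\{u,v\}$ with $r=t+1$ and the following tables $f'$. For $S\subseteq V$ of size $\ell$, put
\[
 f'_i(S)=f_i(S)\quad(i\in V\setminus S),\qquad f'_u(S)=F(S),\qquad f'_v(S)=0.
\]
Put $f'_i(S)=0$ on all other sets of size $\ell$. For a set $T'$ of size $r$, let $f'_i(T')$ be a new indeterminate $y_{T'}$ when $i$ is the least element outside $T'$, and one otherwise.

By \eqref{eq:identity}, $\Phi$ has a circuit of size $O(K+n^22^n)$. For every $T\subseteq V$ of size $t$,
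\[
 \frac{\partial\Phi}{\partial y_{T\cup\{u\}}}
 =\sum_{S\subseteq T,\ |S|=\ell}F(S)\prod_{i\in T\setminus S}f_i(S).
\]
These derivatives do not involve the new indeterminates, which can be set to zero after differentiating the circuit. Use at most $n^2$ choices of $(\ell,t)$, sum over $\ell$, and add the terms with $S=\varnothing$ directly.
\end{proof}

\section{Supporting numerical bounds}
\label{app:numerics}

For $0<\lambda<1$, inequality \eqref{eq:gibbs} and its equality case give
\[
 \log\nu_\theta(\lambda)=\max_{0\le z\le1}\{\theta H(1-z,z)+z\log\lambda\}.
\]
This is a maximum of affine functions of $\theta$, so $\nu_\theta(\lambda)$ is convex in $\theta$. The same holds for
\[
 G(\theta,\lambda)=\nu_\theta(\lambda)+\nu_{\omega-2\theta}(1-\lambda).
\]
For fixed $\lambda$, the maximum of $G$ over an interval of $\theta$ is therefore attained at an endpoint. Table~\ref{tab:numerics} divides the range of $\theta$ in \eqref{eq:c} into two intervals and uses one $\lambda$ on each. Its entries prove \eqref{eq:values}.

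\begin{table}[H]
\centering
\caption{Endpoint values of $G$, rounded upward.}
\label{tab:numerics}
\begin{tabular}{ccccc}
\toprule
$\omega$ & Interval for $\theta$ & $\lambda$ & Left endpoint & Right endpoint\\
\midrule
$2.372$ & $[0.686,\,0.78]$ & $0.78$ & $2.657$ & $2.656$\\
$2.372$ & $[0.78,\,1]$ & $0.5$ & $2.643$ & $2.556$\\
$2.808$ & $[0.904,\,0.93]$ & $0.78$ & $2.887$ & $2.888$\\
$2.808$ & $[0.93,\,1]$ & $0.5$ & $2.887$ & $2.831$\\
\bottomrule
\end{tabular}
\end{table}

\end{document}
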